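# Optimal Off-Policy Evaluation for Reinforcement Learning with Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) estimates the value of a target policy from episodes logged by another policy. Importance sampling does this with one running sum, but its variance can be exponential in the horizon. Marginalized importance sampling (MIS) and its successors have polynomial variance, but they store tables indexed by state and time, or read the log many times. We show that this cost is unavoidable and determine it. Consider nonstationary episodic Markov decision processes with $S$ well-covered states, horizon $H$ and an arbitrary action space. Up to logarithmic factors, the minimax mean-squared error of estimators that keep $m$ bits and make $p$ passes over $n$ episodes is
$$
\frac{\tau_s\tau_aH^2}{n}\left(1+\frac{SH}{mp}\right),
$$
where $\tau_s$ and $\tau_a$ bound the state and action importance weights. This holds once $H$ is at least polylogarithmic and $n$ exceeds $\tau_s\tau_aSH$ by a logarithmic factor. The lower bound allows unlimited computation and uses only two actions. In particular, the $H^3/n$ rate that Xie, Ma and Wang [2019] conjectured to be optimal is the minimax rate for one-pass estimators whose memory holds a single state distribution.

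## 1 Introduction

Before a new policy is deployed in advertising, education or medicine, one would like to predict its value from data already collected. This is the problem of *off-policy evaluation* (OPE). Its classical solution is importance sampling (IS) [Precup et al., 2000], which reads an episode, adds one number to a running sum and discards the episode. Its variance can grow exponentially with the horizon $H$, a difficulty known as the curse of horizon [Liu et al., 2018].

Xie et al. [2019] removed the exponential growth for problems with $S$ states and arbitrarily many actions. Their *marginalized importance sampling* (MIS) estimator computes the target policy's state distributions recursively and has mean-squared error (MSE) of order $H^3/n$. They conjectured that in large action spaces no estimator reaches the order $H^2/n$ of the Cramér–Rao bound of Jiang and Li [2016]. Yin and Wang [2020] reached that bound for finite action spaces, and Kallus and Uehara [2020] reached it asymptotically given accurate nuisance estimates.

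All of these methods give up the simplicity of IS. The MIS recursion can run in about $H$ passes over the log while storing $O(S)$ numbers, or in one pass while storing $O(S^2H)$ numbers. A table of values or marginal weights holds $SH$ numbers. In each case the product of memory and passes is at least of order $SH$, although the output is a single number. We ask whether a better estimator could break the curse of horizon with the resources of IS, and if not, what the best compromise is.

Space has long served to distinguish model-free from model-based reinforcement learning [Strehl et al., 2006; Jin et al., 2018], but we know of no earlier memory–sample tradeoff for tabular OPE. Such tradeoffs are known for other statistical problems [Shamir, 2014; Raz, 2016; Dagan and Shamir, 2018; Braverman et al., 2024]. The closest concern streams of coins with hidden biases, in uniformity testing [Diakonikolas et al., 2019] and entropy estimation [arXiv:2612.32352], and computation from randomly revealed input bits [Raz and Zhan, 2020; Dinur, 2024]. Our problem calls for a multi-pass bound in which each sample reveals many coordinates and the noise rate tends to zero. The proof builds on the cut-and-paste method of Bar-Yossef et al. [2004] and on the analysis of correlation estimation by Hadar et al. [2019].

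Our main result gives the minimax MSE, up to logarithmic factors, as a joint function of the number of episodes $n$, the number of bits $m$ and the number of passes $p$. The unconstrained rate is attainable exactly when $mp$ reaches $SH$. Below that threshold the MSE is larger by the factor $SH/(mp)$. The penalty multiplies the leading $1/n$ term, so it persists however much data is available.

Section 2 sets up the problem and Section 3 describes two estimators. Section 4 states the bounds and outlines their proofs, and Section 5 concludes. Complete proofs are in the appendices.

## 2 Problem formulation

**Symbols and notations.** A nonstationary episodic Markov decision process (MDP) $M$ has at most $S$ states, an arbitrary action space and horizon $H$. It specifies the law of $s_1$ and, for each $t\le H$, the law of $(r_t,s_{t+1})$ given $(s_t,a_t)$. The logging policy $\mu$ and target policy $\pi$ are Markov and may depend on $t$. We write $d_t^\mu,d_t^\pi$ for their state distributions, and
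$$
\rho_t=\frac{\pi_t(a_t|s_t)}{\mu_t(a_t|s_t)},\qquad v^\pi=\mathbb E_\pi\Big[\sum_{t=1}^H r_t\Big].
$$
The letters $K$ and $c$ denote positive absolute constants that may change between occurrences. Logarithms are natural unless marked, and $\ell=\lceil\log(2nSH)\rceil$.

**Problem setup.** The log consists of $n$ independent episodes generated by $\mu$. Both policies are known and $M$ is unknown.

**Definition 1.** An *$(m,p)$-estimator* has a memory state in $\{0,1\}^m$ and reads episodes $1,\dots,n$ in this order, $p$ times. On reading an episode it updates its state by an arbitrary randomized rule. The rule may depend on the current state, the whole current episode, the index of that episode and the pass number. The estimate is a function of the final state.

Only memory carried between episodes is charged. Computation, and working space within an episode, are free.

**Assumptions:** We use the conditions of Xie et al. [2019], with bounded rewards. The parameters in them are known to the estimator.

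- **A1.** $0\le r_t\le1$.
- **A2.** $d_t^\mu(s)\ge d_m$ whenever $d_t^\pi(s)>0$.
- **A3.** $d_t^\pi\le\tau_s d_t^\mu$ and $\pi_t(\cdot|s)\le\tau_a\mu_t(\cdot|s)$ for all $t,s$.

Put $\tau=\tau_s\tau_a$. An instance is *well covered* if it satisfies A1–A3 with $d_m=1/(S\tau_s)$. The minimax risk is
$$
\mathcal R(n,m,p)=\sup_{\mu,\pi}\ \inf_{(m,p)\text{-estimators }\hat v}\ \sup_{M\text{ well covered}}\mathbb E[(\hat v-v^\pi)^2].
$$
Restricting to well-covered instances strengthens the lower bound, since rare states cannot be its cause. Theorem 4.3 gives an upper bound without A2.

## 3 Memory-Limited Marginalized Estimators for OPE

MIS propagates a vector estimate of $d_t^\pi$ from one step to the next. We replace the vector by a few *particles*, each holding one state, and move them along logged transitions. Assembling trajectories in this way is an old idea [Fonteneau et al., 2010], and the per-state rejection step below is due to Mandel et al. [2016]. The new ingredient is a schedule that uses limited memory optimally.

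Declare a logged transition *accepted* with probability $\rho_t/\tau_a$, and replace its reward by a Bernoulli variable with mean $r_t$. Since $\mathbb E_\mu[\rho_t|s_t]=1$,
$$
q_t(s):=\mathbb P[s_t=s\text{ and step }t\text{ is accepted}]=\frac{d_t^\mu(s)}{\tau_a}\ge\frac{d_t^\pi(s)}{\tau}.\tag{3.1}
$$
Given acceptance and the episode up to $s_t$, the pair $(r_t,s_{t+1})$ has the law of one step under $\pi$, with its reward rounded. We call such a draw a *$\pi$-step*. A full episode of $\pi$-steps has return in $[0,H]$ with mean $v^\pi$.

**The pipelined estimator $\hat v_{\rm pipe}$.** Regard each initial state as the outcome of an always accepted step $0$ from a dummy state, with reward zero. Cut the log into *slots* $0,1,2,\dots$ of
$$
D=\lceil24\ell\tau_a/d_m\rceil
$$
consecutive episodes. A particle of *cohort* $j$ makes its step $t$ during slot $j+t$. Using its own acceptance and rounding coins, it chooses uniformly among the accepted step-$t$ transitions in that slot that start at its current state. It collects the reward and moves to the next state. If there is no such transition, it stops. By reservoir sampling, a particle needs a register of $O(\ell)$ bits.

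Use $R=\lfloor m/(K\ell)\rfloor$ registers. Assign offsets $o\in\{0,\dots,H\}$ cyclically to the $Rp$ pairs (register, pass). A pair with offset $o$ runs one particle from each of the cohorts
$$
o,\ o+(H+1),\ \dots,\ o+(G-1)(H+1),\qquad G=\Big\lfloor\frac{n}{D(H+1)}\Big\rfloor-1.
$$
The estimate is the total reward divided by the number $U=RpG$ of particles. If $Rp>2n$, use fewer registers or passes so that $n\le Rp\le2n$. The reward counter then also fits in $O(\ell)$ bits.

**The queueing estimator $\hat v_{\rm queue}$.** This estimator makes one pass and does not use $d_m$. Every $\Delta$ episodes, it launches a particle at the current episode's initial state. It processes each episode in the order $t=1,\dots,H$. If step $t$ is accepted and some particle waits at $(t,s_t)$, exactly one such particle collects the reward and moves to $(t+1,s_{t+1})$. Particles leave after step $H$. The estimate is the total reward divided by the number launched. If the particles ever overflow the memory, the estimate is zero.

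## 4 Theoretical Analysis of the Memory–Sample Tradeoff

A two-state example shows why memory matters.

**Example 1 (Rare faults).** The states are $\pm1$, the initial state is biased towards $+1$, and $\mu$ is uniform on two actions. For $L\asymp H$ steps, action $0$ leaves the state unchanged. Action $1$ multiplies it by an unknown sign $x_t$, where $\prod_t x_t=1$, and then a *fault* reverses it with probability $\eta\asymp1/H$. The remaining steps reward state $+1$. The target policy always takes action $1$, so its value is determined by $(1-2\eta)^L$.

An episode contains a constant number of faults on average. An estimator that has learned all the signs can count the faults and achieve MSE of order $H^2/n$. One that remembers $m$ signs recognizes only a fraction of order $m/H$ of the faults, and has MSE of order $H^3/(mn)$.

Our main theorem shows that no other use of memory does better, and extends the conclusion to many states and many passes.

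**Theorem 4.1 (Lower bound).** *Let $S\ge3$, $\tau_s,\tau_a\ge2$, $H\ge K\log^2(S\tau_s)$ and $n\ge S\tau$. There are two-action policies $\mu,\pi$ such that every $(m,p)$-estimator with $m,p\ge1$ satisfies, on some well-covered MDP,*
$$
\mathbb E[(\hat v-v^\pi)^2]\ \ge\ cH^2\min\left\{1,\ \frac{\tau}{n}\Big(1+\frac{SH}{mp\log^3(S\tau_a)}\Big)\right\}.
$$
*The same holds for $S=\tau_s=2$.*

**Theorem 4.2 (Upper bound).** *Assume A1–A3, $m\ge K\ell$ and $n\ge KH\tau_a\ell/d_m$. For every $p\ge1$, $\hat v_{\rm pipe}$ is an $(m,p)$-estimator and*
$$
\mathbb E[(\hat v_{\rm pipe}-v^\pi)^2]\le\frac{KH^2}{n}\Big(\tau+\frac{H\tau_a\ell^2}{d_m\,mp}\Big).
$$

Substituting $d_m=1/(S\tau_s)$ gives the tradeoff.

**Corollary 1.** *Let $S,H,\tau_s,\tau_a$ be as in Theorem 4.1. For all $p\ge1$, $m\ge K\ell$ and $n\ge K\tau SH\ell$,*
$$
c\,\frac{\tau H^2}{n}\Big(1+\frac{SH}{mp\log^3(S\tau_a)}\Big)\ \le\ \mathcal R(n,m,p)\ \le\ K\,\frac{\tau H^2}{n}\Big(1+\frac{SH\ell^2}{mp}\Big).
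$$

With one pass, the same rate holds without any lower bound on the state probabilities.

**Theorem 4.3 (Rare states).** *Assume A1, A3 and $m\ge K\ell^2$. For a suitable $\Delta$, $\hat v_{\rm queue}$ is an $(m,1)$-estimator and*
$$
\mathbb E[(\hat v_{\rm queue}-v^\pi)^2]\le KH^2\left[\frac{\tau}{n}\Big(1+\frac{SH\ell^2}{m}\Big)+\Big(\frac{\tau SH\ell}{n}\Big)^2\right].
$$

This matches Theorem 4.1 up to logarithmic factors when $n\ge\tau SH\min\{m,SH\}$. The following remarks also ignore logarithmic factors.

**Dependence on memory and passes.** The two resources enter only through their product, and $mp\asymp SH$ is necessary and sufficient for the rate $\tau H^2/n$. A one-pass table of values and the $H$-pass MIS recursion both lie on this threshold. With the resources of IS, namely one pass and logarithmic memory, the optimal MSE is $\tau SH^3/n$.

**Dependence on $H$.** For unrestricted estimators, the extra factor of $H$ conjectured by Xie et al. [2019] is not needed. We regard this case as essentially known: treating acceptance as a binary action reduces it to the tabular result of Yin and Wang [2020]. For $p=1$ and $m\asymp S$, however, Corollary 1 gives $\tau H^3/n$, the order of the original MIS guarantee. The conjectured rate is thus correct for one-pass estimators that can store only a bounded number of state marginals.

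**Comparison with on-policy evaluation.** If $\pi=\mu$, a running sum attains MSE $H^2/n$. If the true marginal weights are supplied, averaging $\sum_t(d_t^\pi/d_t^\mu)(s_t)\rho_tr_t$ attains $\tau H^2/n$. The memory cost therefore comes from correcting an unknown change in the state distribution. It is already present when both weights are at most $2$.

**Optimality.** Some lower bound on $H$ is needed in Theorem 4.1, because IS has MSE at most $H^2\tau_a^H/n$ regardless of $S$. The sample-size condition in Theorem 4.2 is comparable to that of Xie et al. [2019].

### 4.1 Proof Sketch

There are three difficulties.

1. *Reused data.* Particles in different passes use the same transitions, and there is no room to record which have been used.
2. *Compression.* A sketch might detect faults without remembering individual signs. For two fully observed strings that differ at rate $\eta$, $b$ bits of communication allow $\eta$ to be estimated with MSE of order $\eta^2/b$ [Hadar et al., 2019]. Sending $b$ raw coordinates gives only $\eta/b$. The same saving in our problem would remove the factor $H$.
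3. *Many time scales.* A fault is detected by comparing two visits to the same state at the same step. These visits may be adjacent in the log or far apart, so no single division of the log captures the bottleneck.

**A fictitious estimator.** Given the log, the particles are independent. Their conditional mean equals that of a fictitious system that samples transitions without replacement. With high probability, that system coincides with independent on-policy episodes. Jensen's inequality then controls the effect of reuse (Appendix B).

**Missing observations prevent compression.** Each episode reveals only a random subset of the signs. We show that memory contents which are sensitive to a fault at some location must also carry information about that location's sign, or about whether it was observed. Both kinds of information sum, over locations, to at most a constant times the number of bits communicated (Lemma C.2).

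**Splitting the score by time scale.** We assign each observation to the largest dyadic block of the log in which no other observation has the same location. For each block, only $2mp$ bits cross its boundary. The blocks fall into logarithmically many families, and within a family their Fisher information adds exactly. The van Trees inequality completes the proof (Appendix C).

## 5 Conclusions

We determined, up to logarithmic factors, how the minimax error of OPE depends on episodes, memory and passes. Attaining the optimal rate requires a memory–pass product equal to the size of the table of marginal weights. A particle version of MIS is optimal below that threshold as well.

Three questions remain open. We do not have matching bounds for $n\ll\tau SH$, where a particle may not have time to finish within one pass. Our multi-pass upper bound depends on $d_m$. Finally, the lower bound assumes the same reading order in every pass and does not cover random access to the log.

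## References

- Baccelli, F. and Foss, S. (1994). Ergodicity of Jackson-type queueing networks. *Queueing Systems*, 17.
- Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *JCSS*, 68.
- Braverman, M., Garg, S., Li, Q., Wang, S., Woodruff, D. P., and Zhang, J. (2024). A new information complexity measure for multi-pass streaming with applications. *STOC*.
- Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. *COLT*.
- Diakonikolas, I., Gouleakis, T., Kane, D. M., and Rao, S. (2019). Communication and memory efficient testing of discrete distributions. *COLT*.
- Dinur, I. (2024). Time-space lower bounds for bounded-error computation in the random-query model. *SODA*.
- Fonteneau, R., Murphy, S., Wehenkel, L., and Ernst, D. (2010). Model-free Monte Carlo-like policy evaluation. *AISTATS*.
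- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1.
- Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC*.
- Jiang, N. and Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.
- Jin, C., Allen-Zhu, Z., Bubeck, S., and Jordan, M. I. (2018). Is Q-learning provably efficient? *NeurIPS*.
- Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR*, 21.
- Liu, Q., Li, L., Tang, Z., and Zhou, D. (2018). Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*.
- Mandel, T., Liu, Y.-E., Brunskill, E., and Popović, Z. (2016). Offline evaluation of online reinforcement learning algorithms. *AAAI*.
- *Optimal sample complexity for streaming entropy estimation* (2026). arXiv:2612.32352.
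- Precup, D., Sutton, R. S., and Singh, S. (2000). Eligibility traces for off-policy policy evaluation. *ICML*.
- Raz, R. (2016). Fast learning requires good memory: A time-space lower bound for parity learning. *FOCS*.
- Raz, R. and Zhan, W. (2020). The random-query model and the memory-bounded coupon collector. *ITCS*.
- Strehl, A. L., Li, L., Wiewiora, E., Langford, J., and Littman, M. L. (2006). PAC model-free reinforcement learning. *ICML*.
- Xie, T., Ma, Y., and Wang, Y.-X. (2019). Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. *NeurIPS*.
- Yin, M. and Wang, Y.-X. (2020). Asymptotically efficient off-policy evaluation for tabular reinforcement learning. *AISTATS*.

# Appendix

## A Technical inequalities

**Lemma A.1 (Chernoff).** *Let $Y$ be a sum of independent Bernoulli variables. If $\mathbb EY\ge\nu$, then $\mathbb P[Y\le\nu/2]\le e^{-\nu/8}$. If $\mathbb EY\le\nu$, then $\mathbb P[Y\ge2\nu]\le e^{-\nu/3}$.*

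**Lemma A.2 (van Trees; see Gill and Levit, 1995).** *Suppose an observation has a fixed finite support, and its probabilities are smooth in a parameter $\eta$ ranging over a closed interval of length $a$. Let $\mathcal I(\eta)$ be its Fisher information. Every estimator satisfies*
$$
\sup_\eta\mathbb E_\eta(\hat\eta-\eta)^2\ge\big(\sup_\eta\mathcal I(\eta)+40/a^2\big)^{-1}.
$$

For finite distributions let $h^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. Recall that $h$ is a metric, that $h^2$ is convex in each argument, and that $h^2(P,Q)\le\mathrm{KL}(P\|Q)$.

**Lemma A.3.**

*(i) (Cut-and-paste; Bar-Yossef et al., 2004.) If the distributions $P_{a,z}$ have the form $P_{a,z}(y)=f(y,a)g(y,z)$, then $h(P_{a,z},P_{a',z'})=h(P_{a,z'},P_{a',z})$.*

*(ii) Let $Y$ be a uniform sign and let $W$ have conditional laws $P_+,P_-$ given $Y$. For every distribution $Q$, $\mathbb E[\mathbb E[Y|W]^2]\le4\,\mathbb E\,h^2(P_Y,Q)$.*

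*Proof.* (i) We have $h^2(P,Q)=2-2\sum\sqrt{PQ}$, and the products $PQ$ on the two sides agree.

(ii) The left side equals $\frac12\sum(P_+-P_-)^2/(P_++P_-)$. This is at most $h^2(P_+,P_-)\le2h^2(P_+,Q)+2h^2(P_-,Q)$. ∎

## B Theoretical analysis of the estimators

### B.1 Proof of Theorem 4.2

By A2 we may assume $\tau_s\le1/d_m$. Then $F:=\lfloor D/(4\tau)\rfloor\ge D/(8\tau)\ge1$. The condition on $n$ gives $G\ge n/(2D(H+1))$.

Let $\omega_j$ be the fraction of the $U$ particles that belong to cohort $j$. Each offset is assigned at most $Rp/(H+1)+1$ times, so
$$
\max_j\omega_j\le\frac1{G(H+1)}+\frac1U.\tag{B.1}
$$
Let $u_j$ be the expected return of a cohort-$j$ particle given the log. The particles are independent given the log, so
$$
\mathbb E(\hat v_{\rm pipe}-v^\pi)^2\le\frac{H^2}{U}+\mathbb E\Big(\sum_j\omega_ju_j-v^\pi\Big)^2.\tag{B.2}
$$

**Constructing a fictitious estimator.** Draw one common set of acceptance and rounding coins. For each $(j,t,s)$, list in uniformly random order the accepted step-$t$ transitions from $s$ in slot $j+t$. Run $F$ particles in every cohort, one step at a time. The particles at $(j,t,s)$, in order of their indices, take successive entries of the list. They return to its beginning if it is exhausted and stop if it is empty. Let $\tilde v$ be the $\omega$-weighted average of the cohorts' mean returns.

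The position a particle takes in a list is determined by earlier steps, so it is independent of that list's order. Its transition is therefore uniform on the list, given its past, the log and the coins. Hence each fictitious particle has the same law given the log as a real particle of its cohort. It follows that $\mathbb E[\tilde v|\text{log}]=\sum_j\omega_ju_j$. By Jensen's inequality, the last term of (B.2) is at most $\mathbb E(\tilde v-v^\pi)^2$.

**Comparison with independent episodes.** Define $v^*$ in the same way, except that a particle finding its list empty or exhausted draws a fresh $\pi$-step.

All particles of this second system are independent $\pi$-episodes. To see this, condition on all logged episodes up to $s_t$, the acceptance indicators at step $t$, and the particles' histories. The accepted step-$t$ outcomes are then independent $\pi$-steps. Distinct particles use distinct outcomes or fresh draws, since different cohorts make step $t$ in different slots. Induction on $t$ proves the claim. Therefore
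$$
\mathbb E(v^*-v^\pi)^2\le\frac{H^2}{F}\sum_j\omega_j^2\le\frac{H^2}{F}\max_j\omega_j.
$$

Fix $(j,t,s)$ with $d_t^\pi(s)>0$ and put $q=q_t(s)$, so that $Dq\ge24\ell$. The length of the list is binomial with mean $Dq$. The number of particles requesting it in the second system is binomial with mean $Fd_t^\pi(s)\le Dq/4$, by (3.1). By Lemma A.1, the requests exceed the length with probability at most $2e^{-2\ell}$. There are at most $nS(H+1)\le e^\ell$ lists, so $\mathbb P[\tilde v\ne v^*]\le1/n$.

Combining these bounds with (B.1) and (B.2),
$$
\mathbb E(\hat v_{\rm pipe}-v^\pi)^2\le H^2\Big(\frac2U+\frac1{FG(H+1)}+\frac1n\Big)\le\frac{H^2}{n}\Big(\frac{4D(H+1)}{Rp}+16\tau+1\Big).
$$
If $Rp$ was reduced to lie in $[n,2n]$, the first term in the last bracket is at most $4$. Otherwise $R\ge cm/\ell$, and substituting $D$ proves the theorem. ∎

### B.2 Proof of Theorem 4.3

Set
$$
\Delta=\lceil K_1\tau(1+SH\ell^2/m)\rceil,\qquad\nu=6\ell+25\ell\tau SH/\Delta,
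$$
where $K_1\ge8$ is a large absolute constant. Storing $2\nu$ particles and the reward counter takes $O(\ell^2+m/K_1)\le m$ bits. If $n<\Delta$, output zero, and the bound is trivial. Otherwise $U=\lfloor n/\Delta\rfloor\ge n/(2\Delta)$ particles are launched. We analyze the process without a memory limit and show that overflow is unlikely.

Call $u=(t,s)$ with $d_t^\pi(s)>0$ a *node*, and write $d_u=d_t^\pi(s)$ and $q_u=q_t(s)$. A *service* at $u$ is an accepted logged transition from $u$. The comparison below is an instance of the monotonicity of Jackson-type networks [Baccelli and Foss, 1994].

**A coupling.** Give each node an independent infinite stack of independent $\pi$-steps, and draw a separate stack of initial states for the launches. Generate the log sequentially, deciding acceptance before the outcome of each step. Take the outcome from the appropriate stack whenever a particle uses it. Otherwise draw it afresh from its conditional law. The log and coins then have their correct joint law. In particular, services at a fixed node $u$ occur independently across episodes with probability $q_u$.

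A *reference system* uses the same stacks and launch times. In it, each particle waits exactly $D_u=\lceil24\ell/q_u\rceil$ episodes at $u$ and then takes the next stack entry. Each entry is fresh when taken, so the reference particles are independent $\pi$-episodes. Their mean lifetime is $\sum_ud_uD_u\le25\ell\tau SH$.

In an interval of $D_u$ episodes, the number of reference arrivals at $u$ is a sum of independent indicators with mean at most
$$
d_u\lceil D_u/\Delta\rceil\le D_uq_u/8+1\le D_uq_u/4.
$$
The number of services in the interval is binomial with mean $D_uq_u$. The number of unfinished reference particles at a given time is also a sum of independent indicators, with mean at most $1+25\ell\tau SH/\Delta\le\nu$. By Lemma A.1 and a union bound, the following hold with probability at least $1-1/n$:

- (a) For every $u$, every interval of $D_u$ episodes in $[1,n]$ contains at least as many services as reference arrivals.
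- (b) At most $2\nu$ reference particles are unfinished at each time up to $n$.

**The real system stays ahead.** Assume (a) and (b). Let $A_u(i)$ and $B_u(i)$ count real arrivals at and departures from $u$ by the end of episode $i$. Use stars for the reference system, so that $B_u^*(i)=A_u^*(i-D_u)$. We prove $B_u(i)\ge B_u^*(i)$ for $i\le n$ by induction on the step $t$ of $u$.

Since the stacks are shared, the induction hypothesis gives $A_u\ge A_u^*$. At $t=1$ the two are equal. Let $i_0\le i$ be the last time, possibly $0$, at which the real queue at $u$ is empty, and let $k=\lfloor(i-i_0)/D_u\rfloor$. Every service in $(i_0,i]$ is used. Applying (a) to $k$ consecutive intervals gives
$$
B_u(i)\ge A_u(i_0)+A_u^*(i_0+kD_u)-A_u^*(i_0)\ge A_u^*(i_0+kD_u)\ge B_u^*(i).
$$
Thus the real system also has at most $2\nu$ unfinished particles, and it does not overflow.

A similar induction, using $B_u\le A_u$, gives $B_u(n)\le B_u^*(\infty)$. The real total reward therefore lies between the reference total at time $n$ and the final reference total. These differ by at most $2\nu H$, and the latter is a sum of $U$ independent returns. Hence
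$$
\mathbb E(\hat v_{\rm queue}-v^\pi)^2\le H^2\Big(\frac2U+\frac{8\nu^2}{U^2}+\frac1n\Big).
$$
Since $m\ge\ell^2$, we have $\Delta\le K\tau SH$ and thus $\nu/U\le K\tau SH\ell/n$. The theorem follows. ∎

## C Proof of the lower bound

Throughout, $\|\cdot\|$ is the $L^2$ norm and $I(\cdot\,;\cdot)$ is mutual information in nats.

### C.1 A stream of noisy signs

There are $N=JL$ *sites*, divided into $J$ *lanes* of $L$ sites each. The *key* $x\in\{\pm1\}^N$ is uniform subject to having product $1$ on every lane. Given $x$, the *records* $O_1,\dots,O_n\in\{0,\pm1\}^N$ have independent entries
$$
O_{k,i}=\begin{cases}0&\text{with probability }1-\gamma,\\ x_i&\text{with probability }\gamma(1-\eta),\\ -x_i&\text{with probability }\gamma\eta.\end{cases}
$$
A nonzero entry is an *observation* of site $i$. We assume
$$
0<\gamma\le\tfrac12,\qquad0<\eta\le\tfrac14,\qquad N(5/6)^{L-1}\le1.\tag{C.1}
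$$

**Proposition C.1.** *Let an algorithm read the records as in Definition 1, with $m$ bits and $p$ passes, and let $\mathrm{out}$ be its final state. The Fisher information of $(x,\mathrm{out})$ about $\eta$ satisfies*
$$
\mathcal I(\eta)\le\frac K\eta\min\big\{\gamma nN,\ (\gamma n+1)\,mp\log^2(2/\gamma)\big\}.
$$

### C.2 The contribution of one block

Consider $w$ records, where $\lambda:=\gamma w\le1/2$. Let $Z_i\in\{0,\pm1\}^w$ be their entries at site $i$, and put $\zeta_i=x_iZ_i$. The $\zeta_i$ are i.i.d. and independent of $x$. Let $\chi_i$ be i.i.d. Bernoulli$(\delta)$ variables independent of $(x,\zeta)$, where $0<\delta\le\min\{1,4\lambda\}$, and put $X_i=(x_i,\chi_i)$. With $e_1,\dots,e_w$ the standard basis vectors, define
$$
\Psi^\circ=\sum_i\chi_i\sum_{k=1}^w\Big(\mathbf 1\{\zeta_i=-e_k\}-\frac{\eta}{1-\eta}\mathbf 1\{\zeta_i=e_k\}\Big).
$$

**Lemma C.2.** *Suppose $\Pi$ takes at most $2^b$ values, where $b\ge1$, and*
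$$
\mathbb P[\Pi=\sigma|X,Z]=f(\sigma,X)\,g(\sigma,Z)\tag{C.2}
$$
*for some nonnegative functions $f,g$. Then $\|\mathbb E[\Psi^\circ|X,\Pi]\|^2\le K\eta\lambda b$.*

*Proof.* We have $\mathbb P[\zeta_i=0]\ge1/2$. Let $q_1\in(0,\lambda]$ be the probability that $\zeta_i$ has exactly one nonzero entry.

**Step 1: making the two inputs independent.** Using additional independent coins, give each site a type.

- If $\zeta_i=0$, the site is *masked*, *blank* or *open*, each with probability $1/3$.
- If $\chi_i=1$ and $\zeta_i=-e_k$ for some $k$, it is *special*.
- If $\chi_i=1$ and $\zeta_i=e_k$ for some $k$, it is special with probability $\eta/(1-\eta)$.
- In all remaining cases it is open.

A site is masked with probability at least $1/6$, blank with probability at least $1/6$, and special with probability $2\eta q_1\delta$. At a special site, $\zeta_i$ is uniform on $\{\pm e_1,\dots,\pm e_w\}$. Hence $Z_i$ is uniform on that set and independent of $x$. Write $Y_i$ for its sign and $\mathcal C$ for the set of special sites. Then
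$$
\Phi:=-\sum_{i\in\mathcal C}x_iY_i\qquad\text{satisfies}\qquad\mathbb E[\Phi|X,Z,\Pi]=\Psi^\circ.\tag{C.3}
$$

Let $\Gamma_i$ be the type of site $i$, together with $X_i$ if the site is open. Given $\Gamma$, the $Z_i$ are mutually independent and independent of $X$, and the law of $Z_i$ depends only on $\Gamma_i$. By (C.2),
$$
X\text{ and }Z\text{ are independent given }\Gamma,\text{ and also given }(\Gamma,\Pi).\tag{C.4}
$$
Let $\tilde X_i=X_i$ at unmasked sites and $\tilde X_i=*$ at masked sites. Order the sites arbitrarily and put
$$
\Theta_i=(\Gamma_{-i},\tilde X_{<i},Z_{>i}),\qquad W_i=(\Pi,\Theta_i).
$$
For special $i$ define $\alpha_i=\mathbb E[x_i|\Gamma_i,W_i]$ and $\beta_i=\mathbb E[Y_i|\Gamma_i,W_i]$. By (C.4), $\alpha_i=\mathbb E[x_i|\Gamma,\Pi,\tilde X_{<i}]$ and $\beta_i=\mathbb E[Y_i|\Gamma,\Pi,Z_{>i}]$.

**Step 2: reduction to single sites.** We claim that
$$
\|\mathbb E[\Psi^\circ|X,\Pi]\|^2\le\mathbb E\sum_{i\in\mathcal C}(\alpha_i^2+\beta_i^2).\tag{C.5}
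$$
This is an $L^2$ counterpart of the symmetric data-processing inequality used by Hadar et al. [2019].

Condition on $(\Gamma,\Pi)$. Let $\Sigma_x$ and $\Sigma_Y$ be the conditional covariance matrices of $x_{\mathcal C}$ and $Y_{\mathcal C}$. Put $u_i=1-\mathbb E[\alpha_i^2|\Gamma,\Pi]$ and $v_i=1-\mathbb E[\beta_i^2|\Gamma,\Pi]$, both in $[0,1]$.

Gram–Schmidt in increasing order gives $\Sigma_x=\mathsf F\mathsf F^\top$ with $\mathsf F$ lower triangular. Here $\mathsf F_{ii}^2$ is the squared error of the best affine predictor of $x_i$ from the earlier coordinates of $x_{\mathcal C}$. Those coordinates are part of $\tilde X_{<i}$, so $\mathsf F_{ii}^2\ge u_i$. Gram–Schmidt in decreasing order likewise gives $\Sigma_Y=\mathsf G\mathsf G^\top$ with $\mathsf G$ upper triangular and $\mathsf G_{ii}^2\ge v_i$. The matrix $\mathsf F^\top\mathsf G$ is triangular with diagonal entries $\mathsf F_{ii}\mathsf G_{ii}$. By (C.4), $\mathrm{Var}(\Phi|X,\Gamma,\Pi)=x_{\mathcal C}^\top\Sigma_Yx_{\mathcal C}$, so
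$$
\mathbb E\big[\mathrm{Var}(\Phi|X,\Gamma,\Pi)\,\big|\,\Gamma,\Pi\big]\ge\mathrm{tr}(\Sigma_x\Sigma_Y)=\|\mathsf F^\top\mathsf G\|_{\rm Frob}^2\ge\sum_{i\in\mathcal C}u_iv_i.
$$
Also $\mathbb E\Phi^2=\mathbb E|\mathcal C|$. By (C.3) and Jensen's inequality, the left side of (C.5) is at most
$$
\|\mathbb E[\Phi|X,\Gamma,\Pi]\|^2=\mathbb E\Phi^2-\mathbb E\,\mathrm{Var}(\Phi|X,\Gamma,\Pi)\le\mathbb E\sum_{i\in\mathcal C}(1-u_iv_i).
$$
Since $1-u_iv_i\le(1-u_i)+(1-v_i)$, (C.5) follows.

**Step 3: a product form at each site.** Fix $i$. Let $P_{a,z}$ be the law of $W_i$ given $X_i=a$ and $Z_i=z$. It is defined for every $a$ in the support of $X_i$ and every $z$, and further conditioning on the type of $i$ does not change it.

The conditional law of $\Theta_i$ does not depend on $z$. Given $(X_i,Z_i,\Theta_i)$, the variables $X$ and $Z_{<i}$ are independent. The law of the former does not depend on $z$, and the law of the latter depends only on $\Gamma_{<i}$. Averaging (C.2) therefore gives
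$$
P_{a,z}(\sigma,\theta)=\Big(\mathbb P[\Theta_i=\theta|X_i=a]\;\mathbb E[f(\sigma,X)|X_i=a,\Theta_i=\theta]\Big)\cdot\mathbb E\big[g(\sigma,(Z_{<i},z,Z_{>i}))\,\big|\,\Theta_i=\theta\big].
$$
So Lemma A.3(i) applies to this family.

Let $a'=(y,\chi')$ have the law of $X_i$, so that $y$ is a uniform sign, and let $k$ be independent and uniform on $\{1,\dots,w\}$. Define
$$
\bar P=\mathbb EP_{a',0},\qquad\mathsf a_i=\mathbb E\,h^2(P_{a',0},\bar P),\qquad\mathsf b_i=\mathbb E\,h^2(P_{a',0},P_{a',ye_k}).
$$
Thus $\mathsf a_i$ measures sensitivity to $X_i$ at an unobserved site, and $\mathsf b_i$ measures sensitivity to the presence of one correct observation.

**Step 4: blank sites bound $\sum_i\mathsf a_i$.** At a blank site, $Z_i=0$ and $X_i$ has its unconditional law. Since $h^2\le\mathrm{KL}$,
$$
\mathsf a_i\le I(X_i;W_i|i\text{ blank})=I(X_i;\Theta_i|i\text{ blank})+I(X_i;\Pi|\Theta_i,\,i\text{ blank}).
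$$
The types of the other sites are independent of $X_i$. If one of them in the lane of $i$ is masked, the unmasked signs in that lane are independent, and so $X_i$ is independent of $\Theta_i$ given the types. The first term is therefore at most $(5/6)^{L-1}\log4$. The second is at most
$$
6\,I(\tilde X_i;\Pi|\Gamma,\tilde X_{<i},Z_{>i})=6\,I(\tilde X_i;\Pi|\Gamma,\tilde X_{<i}),
$$
where the equality uses (C.4). The chain rule and (C.1) give
$$
\sum_i\mathsf a_i\le\log4+6\,I(\tilde X;\Pi|\Gamma)\le8b.\tag{C.6}
$$

**Step 5: open sites bound $\sum_i\mathsf b_i$.** Given $X_i=a'=(y,\chi')$, the site is open with $Z_i=0$ with probability at least $1/6\ge q_1/3$. For each $k$, it is open with $Z_i=ye_k$ with probability at least $q_1(1-2\eta)/w\ge q_1/(3w)$. Let $Q_{a'}$ be the law of $W_i$ given that $i$ is open and $X_i=a'$. Keeping only these values of $Z_i$ in the mutual information,
$$
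I(Z_i;W_i|\Gamma_i)\ge\frac{q_1}{3}\,\mathbb E\big[h^2(P_{a',0},Q_{a'})+h^2(P_{a',ye_k},Q_{a'})\big]\ge\frac{q_1}{6}\mathsf b_i.
$$
By the independence properties in Step 1, the left side equals $I(Z_i;\Pi|\Gamma,Z_{>i})$. The chain rule gives
$$
\sum_i\mathsf b_i\le6b/q_1.\tag{C.7}
$$

**Step 6: transfer to special sites.** At a special site, $X_i=a=(x_i,1)$ and $Z_i=z=ye_k$, with $x_i,y,k$ independent and uniform. Take $a'=(y,\chi')$ with an independent $\chi'\sim\text{Bernoulli}(\delta)$. Cut-and-paste gives $h(P_{a,z},P_{a',0})=h(P_{a,0},P_{a',z})$. By the triangle inequality,
$$
h(P_{a,z},\bar P)\le h(P_{a,0},\bar P)+2h(P_{a',0},\bar P)+h(P_{a',0},P_{a',z}).
$$
The law of $a$ is that of $X_i$ conditioned on an event of probability $\delta$. Squaring and averaging therefore gives
$$
\mathbb E\,h^2(P_{a,z},\bar P)\le6(\mathsf a_i/\delta+\mathsf a_i+\mathsf b_i).
$$
Apply Lemma A.3(ii) with $Q=\bar P$ to each of the signs $x_i$ and $Y_i$, and use the convexity of $h^2$. This yields
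$$
\mathbb E[\alpha_i^2+\beta_i^2\,|\,i\in\mathcal C]\le48(2\mathsf a_i/\delta+\mathsf b_i).
$$
Finally, by (C.5)–(C.7),
$$
\|\mathbb E[\Psi^\circ|X,\Pi]\|^2\le96\,\eta q_1\delta\Big(\frac{16b}{\delta}+\frac{6b}{q_1}\Big)\le K\eta(q_1+\delta)b\le K\eta\lambda b.\qquad∎
$$

### C.3 Proof of Proposition C.1

The score of the full data $(x,O)$ is $\Psi/\eta$, where
$$
\Psi=\sum_{k,i}\psi_{k,i},\qquad\psi_{k,i}=\mathbf 1\{O_{k,i}=-x_i\}-\frac{\eta}{1-\eta}\mathbf 1\{O_{k,i}=x_i\}.
$$
Hence $\eta^2\mathcal I(\eta)=\|\mathbb E[\Psi|x,\mathrm{out}]\|^2$. The first bound follows from $\mathbb E\Psi^2=nN\gamma\eta/(1-\eta)$.

**Dyadic decomposition.** Let $w_\star$ be the largest power of two with $\gamma w_\star\le1/2$, so that $\gamma w_\star>1/4$. Append records that the algorithm ignores until their number $\bar n$ is a multiple of $w_\star$. This does not change $\mathcal I$, and $\gamma\bar n\le\gamma n+1$.

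Consider the dyadic blocks of records of sizes $1,2,4,\dots,w_\star$. For a block $B$ of size $w_\star$, set $\chi_{i,B}=1$. For a smaller block, let $\chi_{i,B}$ indicate that its sibling contains an observation of site $i$. Define
$$
\Psi_B=\sum_i\chi_{i,B}\sum_{k\in B}\psi_{k,i}\,\mathbf 1\{O_{k,i}\text{ is the only observation of }i\text{ in }B\}.
$$
Each observation is counted exactly once, in the largest block where it is the only observation of its site. Thus $\Psi=\sum_B\Psi_B$.

Group the blocks into families. The blocks of size $w_\star$ form one family. For each smaller size, the left children form one family and the right children another. There are $2\log_2w_\star+1\le K\log(2/\gamma)$ families.

**Additivity within a family.** Fix a family $\mathcal B$ of blocks of size $w$, and let $O_{\rm ext}$ be the records outside its blocks. These determine $\chi_{i,B}$ for all $B\in\mathcal B$.

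Let $\Pi_B$ list the memory states on entering and leaving $B$ in each pass. It takes at most $2^{2mp}$ values. Let $g_B(\sigma,O_B)$ be the product, over passes, of the probabilities of moving from the entry state in $\sigma$ to the exit state in $\sigma$ while reading $O_B$. Given all records, the joint probability of $((\Pi_B)_{B\in\mathcal B},\mathrm{out})$ is $\prod_Bg_B(\Pi_B,O_B)$ times a factor that involves the records only through $O_{\rm ext}$. Consequently, given
$$
\mathcal G=\big(x,\ O_{\rm ext},\ (\Pi_B)_{B\in\mathcal B},\ \mathrm{out}\big),
$$
the $O_B$ are independent, with laws proportional to $\mathbb P[O_B|x]\,g_B(\Pi_B,O_B)$. For distinct $B,B'\in\mathcal B$ it follows that
$$
\mathbb E\big[\mathbb E[\Psi_B|\mathcal G]\,\mathbb E[\Psi_{B'}|\mathcal G]\big]=\mathbb E[\Psi_B\Psi_{B'}]=0,
$$
since $\Psi_B$ and $\Psi_{B'}$ are independent and centered given $(x,O_{\rm ext})$.

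Now fix $B$ and put $X_i=(x_i,\chi_{i,B})$ and $Z=O_B$. Averaging over the records outside $B$ shows that $\Pi_B$ satisfies (C.2) with $g=g_B$. The law of $O_B$ given $(X,\Pi_B)$ is then the same as its law given $\mathcal G$, so $\mathbb E[\Psi_B|\mathcal G]=\mathbb E[\Psi_B|X,\Pi_B]$.

Lemma C.2 applies with $\Psi^\circ=\Psi_B$ and $b=2mp$. Indeed, $\delta=1-(1-\gamma)^w\le\lambda$ if $w<w_\star$, and $\delta=1<4\lambda$ if $w=w_\star$. Therefore
$$
\Big\|\mathbb E\Big[\sum_{B\in\mathcal B}\Psi_B\,\Big|\,x,\mathrm{out}\Big]\Big\|^2\le\sum_{B\in\mathcal B}\|\mathbb E[\Psi_B|\mathcal G]\|^2\le\frac{\bar n}{w}\cdot K\eta\gamma w\,mp\le K\eta(\gamma n+1)mp.
$$
The triangle inequality over the families proves the second bound. ∎

### C.4 The hard MDPs

Let $J$ be the largest power of two with $2J+1\le S$, so that $J\ge S/4$. There are $2J$ *live* states $(j,z)$, where the lane $j$ is a string of $\log_2J$ bits and $z=\pm1$. There is also an absorbing dead state with reward zero. Initially $j$ is uniform and, independently, $z=1$ with probability $2/3$. The actions are $0$ and $1$, and $\pi$ always takes action $1$. Put
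$$
\kappa=2/\tau_s,\qquad H_0=\lceil\log_2(1/\kappa)\rceil,\qquad L=\Big\lfloor\frac{H}{4\log_2(2J)}\Big\rfloor.
$$
The condition on $H$ ensures that $H_0\le H/4$, that $N=JL$ satisfies (C.1), and that $N\ge cSH/\log S$. Sites are indexed by a round $l\le L$ and a lane $j$. For a key $x$ and $\eta\in[1/(8L),1/(4L)]$, the MDP $M_{x,\eta}$ has three phases.

1. *Entry.* In each of $H_0$ steps, $\mu$ takes action $1$ with probability $\kappa^{1/H_0}\ge1/2$. Action $1$ leaves the state unchanged and action $0$ leads to the dead state.
2. *Rounds $l=1,\dots,L$.* Each round starts with a *key step*, in which $\mu$ takes action $1$ with probability $1/\tau_a$. Action $1$ sends $(j,z)$ to $(j,z\,x_{l,j}\,\xi)$, where $\xi$ is a fresh sign equal to $-1$ with probability $\eta$. Action $0$ does nothing. There follow $\log_2J$ *shuffle steps*, in which $\mu$ is uniform. In the $k$th of them, action $0$ flips bit $k$ of $j$ and action $1$ does nothing.
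3. *Payment.* In the remaining $H_1\ge H/2$ steps, $\mu$ is uniform, the state does not move, and a live state has reward $\mathbf 1\{z=1\}$. All earlier rewards are zero.

If $\tau_s=2$, the entry phase is empty and the dead state can be omitted. Taking $J=1$ then covers $S=2$.

**Coverage.** All action weights are at most $\tau_a$. Apart from deaths during entry, each action acts on the live states by a doubly stochastic matrix, and the policies do not depend on the state. Every live state therefore satisfies
$$
d_t^\pi(j,z)\le\frac{2}{3J},\qquad d_t^\mu(j,z)\ge\frac{\kappa}{3J}\ge\frac1{S\tau_s}.
$$
The ratio is at most $2/\kappa=\tau_s$, and $\pi$ never visits the dead state. So $M_{x,\eta}$ is well covered.

**Value.** Under $\pi$ the lane never changes, and the signs in a lane have product $1$. Thus, for every key,
$$
v^\pi=v(\eta):=H_1\Big(\frac12+\frac{(1-2\eta)^L}{6}\Big),\qquad|v'(\eta)|\ge\frac{HL}{12},\tag{C.8}
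$$
where we used $(1-2\eta)^{L-1}\ge1/2$.

**Simulating the log.** Choose $\gamma$ so that $1-(1-\gamma)^J=1/\tau_a$. Then
$$
\gamma\le\frac12,\qquad\frac1{J\tau_a}\le\gamma\le\frac2{J\tau_a}.
$$
An episode survives entry with probability $\kappa$. Episodes that die can be generated without knowing $(x,\eta)$.

In a surviving episode, the shuffle steps make the lanes $j_1,\dots,j_L$ at the key steps and the final lane $j_{L+1}$ independent and uniform. These lanes determine the shuffle actions. We generate such an episode from one record as follows. For each round $l$, draw a uniformly random ordering of the lanes.

- If the record observes some site of round $l$, let $j_l$ be the first observed lane in the ordering. Take action $1$ and multiply $z$ by the observed sign.
- Otherwise let $j_l$ be the first lane in the ordering and take action $0$.

Draw $j_{L+1}$ and the initial sign independently. The rounds are independent given $x$. By symmetry, $j_l$ is uniform and independent of the action. The action is $1$ with probability $1/\tau_a$, and the multiplier is then distributed as $x_{l,j_l}\xi$. So the simulated episode has exactly the required law.

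### C.5 Proof of Theorem 4.1

Fix an $(m,p)$-estimator and draw the key as in Section C.1. Let $\Omega$ collect the simulator's randomness: the survival indicators, the dead episodes, the orderings, the final lanes and the initial signs. It takes finitely many values, is independent of the key and records, and has a law that does not depend on $\eta$.

Given $\Omega$, each surviving episode is a fixed function of its own record, the same in every pass. The estimator thus becomes an $m$-bit, $p$-pass algorithm on $n'$ records, where $\mathbb En'=\kappa n$. Since $n\ge S\tau$,
$$
1\le\gamma\kappa n\le\frac{4n}{J\tau}.
$$
Average Proposition C.1 over $\Omega$, and use $1/\eta\le8L$, $N=JL$ and $2/\gamma\le S\tau_a$. The Fisher information of $(\Omega,x,\mathrm{out})$ satisfies
$$
\mathcal I(\eta)\le KL^2\,\frac n\tau\,\min\Big\{1,\ \frac{mp\log^2(S\tau_a)}{N}\Big\}.
$$

Clip $\hat v$ to the range of $v(\cdot)$ and invert to obtain $\hat\eta$. By (C.8), $|\hat v-v(\eta)|\ge(HL/12)|\hat\eta-\eta|$. The parameter interval has length $1/(8L)$, so Lemma A.2 gives
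$$
\sup_{x,\eta}\mathbb E(\hat v-v^\pi)^2\ \ge\ \frac{H^2L^2/144}{\sup_\eta\mathcal I(\eta)+2560L^2}\ \ge\ \frac{cH^2}{1+\frac n\tau\min\{1,\ mp\log^2(S\tau_a)/N\}}.
$$
Substituting $N\ge cSH/\log S$ proves the theorem. ∎
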